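# Two limits of expiring opacity: one controllable action, one one-sided parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** The execution time of a system can reveal a secret, but this may be harmless once the secret is old. André, Lefaucheux and Marinho formalized this idea as expiring execution-time opacity. For timed automata, they computed the expiration dates that ensure weak opacity, and left the same problem open for full opacity. We determine what happens when a controller, given by a sequential strategy, may disable actions. All their decidability results for timed automata survive, but the open problem becomes unsolvable. With one clock, one controllable action and no timing parameter, it is undecidable whether full opacity can be enforced for some finite date. In fact, the sets of enforceable integer dates, written in binary, are exactly the context-sensitive sets. The problem is solvable under any given bound on the number of switches of the controller, and in particular without control. Finally, we show that weak and full expiring opacity emptiness are undecidable for parametric timed automata with three clocks and one rational parameter, used only as an upper bound or only as a lower bound.

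## I. Introduction

An attacker who times a computation may learn which path it took. For a short-lived secret, such as the content of a cache, what matters is whether the attacker learns of a *recent* visit to a private location. A designer then wants to know for which meanings of "recent" the system can be made safe. We study the limits of this question for timed automata (TAs) [AD94].

**Context and related works.** Opacity of TAs is undecidable when the attacker sees timed traces [Cas09]. It is decidable when the attacker sees only the execution time (*ET-opacity*) [ALMS22]. Three extensions of the latter setting concern us.

First, André, Lefaucheux and Marinho [ALM23], drawing on [AEYM21], give the secret an expiration date $\Delta\in[0,\infty]$. For both weak and full opacity of TAs, they decide whether a given date is safe and whether some date is safe. They compute the set of safe dates in the weak case. The full case is left open there and in the survey [ALL+23].

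Second, André, Duflot, Laversa and Lefaucheux [ADLL24] enforce non-expiring ET-opacity with a controller that enables actions as a function of time. Controllers with exact real switching times lead to undecidability, but the problem is decidable for *sequential strategies*, also called meta-strategies. Dépernet and Lefaucheux [DL26] prove that it is then EXPSPACE-complete, and that its weak and full versions are inter-reducible. Control against a stronger attacker is studied in [ADL26]. To our knowledge, control has not been combined with expiration dates.

Third, timing constants may be replaced with parameters [AHV93]. Deciding whether some valuation ensures opacity is impossible for lower/upper-bound parametric TAs (L/U-PTAs [HRSV02]) with four clocks and four parameters, with or without expiration [ALMS22, ALM23]. For unrestricted PTAs with integer parameters, full ET-opacity emptiness is undecidable with one clock and sufficiently many parameters [AAL24]. Even reachability is undecidable with three clocks and one parameter [BBLS15], or with two clocks and two parameters [TW26]. The method of [ALMS22, ALM23] transfers undecidability to L/U-PTAs by splitting each parameter in two, so it needs parameters of both kinds. With upper-bound parameters alone, undecidability is known for nested TCTL properties [ALR18].

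**Contribution.** For TAs controlled by sequential strategies, we prove the following.

1. Every problem solved for TAs in [ALM23] remains solvable (Theorem 1).
2. The problem left open there becomes unsolvable. We characterize the sets of dates for which full opacity can be enforced, and all of them occur with one clock and one controllable action (Theorem 2). Consequently, the existence of a *finite* enforceable date is undecidable for full opacity (Corollary 1), although it is decidable for weak opacity.
3. Given a bound on the number of switches of the controller, the set of dates is computable (Theorem 3). This also answers the open question of [ALM23] as it was posed.

For PTAs without control, we strengthen [ALM23, Theorem 6] from four clocks and four parameters to three clocks and one rational parameter, of either kind (Theorem 4). The number of parameters is optimal.

Several ingredients are borrowed. Letting a blind controller spell a word that parallel branches check is a known technique [HPR15, ADLL24, DL26]. In [HPR15] it yields undecidability for an unknown window size in mean-payoff games. Using one unknown as both a lower and an upper bound is a known source of undecidability [AELP01], and storing counters as phase differences follows [AHV93, BBLS15]. Our upper bounds combine the belief construction of [ADLL24] with the threshold argument of [ALM23]. The two new mechanisms are that full opacity forces a controller to *measure* $\Delta$ repeatedly, and that an extremal execution time forces one-sided guards to hold with equality.

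**Outline.** Sections II and III give the definitions and the problems. Section IV treats controlled TAs, Section V treats PTAs, and Section VI concludes.

## II. Preliminaries

### A. Timed automata and parameters

We use the model of [ALM23]. A TA has finitely many locations, among them three distinct ones: the initial location $\ell_0$, the private location $\ell_{priv}$ and the final location $\ell_f$. Its clocks start at $0$ and grow at rate $1$. Locations carry invariants, and edges carry an action, a guard and a set of clocks to reset. Guards and invariants are conjunctions of comparisons between a clock and an integer.

A *run* alternates real delays and edges, from $\ell_0$ to the first arrival in $\ell_f$. Its *duration* is the sum of its delays.

In a PTA, clocks may also be compared with parameters, which take non-negative rational values. A *U-PTA* uses parameters only as upper bounds on clocks, and an *L-PTA* only as lower bounds. Both are subclasses of L/U-PTAs.

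### B. Control

Let $\Sigma_c$ be a set of actions declared *controllable*.

**Definition 1 (Sequential strategy [ADLL24, DL26]).** A *block* is a sequence $(E_0,E_1,\dots,E_m)$ of subsets of $\Sigma_c$, with $m\ge1$. A *strategy* assigns a block to each $n\in\mathbb N$. A run is *compatible* with the strategy if, for each $n$ and its block, there are switching times $n<u_2<\dots<u_m<u_{m+1}=n+1$ such that the controllable actions of the run belong to

- $E_0$ at time $n$;
- $E_1$ during $(n,u_2)$;
- $E_i$ during $[u_i,u_{i+1})$, for $2\le i\le m$.

A strategy *switches at most $h$ times* if, in the concatenation of all its blocks, at most $h$ entries differ from their predecessor.

### C. Cells

The *cells* are $C_{2a}=\{a\}$ and $C_{2a+1}=(a,a+1)$, for $a\in\mathbb N$. We write $\iota(\Delta)$ for the index of the cell containing $\Delta$, and set $\iota(\infty)=\infty$. For $J\subseteq\mathbb N$, let $C_J=\bigcup_{j\in J}C_j$.

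We call $J$ *context-sensitive* if the binary expansions of its elements form a context-sensitive language. Equivalently, they are recognized in nondeterministic linear space [Kur64].

## III. Expiring execution-time opacity problems

A run is *private* if it visits $\ell_{priv}$, and *public* otherwise. The *age* of a private run is the time from its last edge into $\ell_{priv}$ to its end. Given $\Delta\in[0,\infty]$, the *secret* runs are the private runs of age at most $\Delta$. All other runs are *non-secret*.

**Definition 2 ($(\le\Delta)$-ET-opacity [ALM23]).** A set of runs is *weakly $(\le\Delta)$-ET-opaque* if each duration of one of its secret runs is also the duration of one of its non-secret runs. It is *fully $(\le\Delta)$-ET-opaque* if the converse holds too.

**Example 1.** Consider two private runs of the same duration, with ages $1$ and $2$. They form a weakly opaque set exactly for $\Delta<2$, and a fully opaque set exactly for $1\le\Delta<2$. Thus full opacity at a single execution time can constrain $\Delta$ from both sides.

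Let $\mathcal D_{full}(\mathcal A)$ be the set of $\Delta\in[0,\infty]$ for which some strategy makes the set of compatible runs of $\mathcal A$ fully $(\le\Delta)$-ET-opaque. Define $\mathcal D_{weak}(\mathcal A)$ likewise. For either set $\mathcal D(\mathcal A)$, we consider four problems.

> **Decision.** *Input:* a TA $\mathcal A$ and $\Delta\in\mathbb Q_+\cup\{\infty\}$. *Problem:* is $\Delta\in\mathcal D(\mathcal A)$?
>
> **Emptiness.** *Input:* a TA $\mathcal A$. *Problem:* is $\mathcal D(\mathcal A)$ empty?
>
> **Finite date.** *Input:* a TA $\mathcal A$. *Problem:* does $\mathcal D(\mathcal A)$ contain a finite date?
>
> **Computation.** *Input:* a TA $\mathcal A$. *Problem:* compute a representation of $\mathcal D(\mathcal A)$ on which the three questions above can be decided.

When $\Sigma_c=\emptyset$, these sets are those studied in [ALM23]. For a PTA, which we always take without control, the emptiness problem concerns the set of pairs of a parameter valuation and a date that ensure opacity.

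## IV. Expiring execution-time opacity in controlled TAs

### A. What remains decidable

**Lemma 1.** Let $\mathcal D$ be $\mathcal D_{weak}(\mathcal A)$ or $\mathcal D_{full}(\mathcal A)$.

- (a) $\mathcal D\setminus\{\infty\}=C_J$ for a context-sensitive set $J$.
- (b) The decision problem is in EXPSPACE.
- (c) One can compute $T\in\mathbb N$ such that, if $\mathcal D$ contains some $\Delta\ge T$, then $\infty\in\mathcal D$.

*Proof.* We build a finite graph whose infinite paths describe the successful strategies.

*Step 1: reading a strategy.* Add to $\mathcal A$ a flag recording whether $\ell_{priv}$ has been entered, and three clocks $y,z,w$. The clock $y$ is reset on each edge into $\ell_{priv}$ and is never tested. The clock $z$ is reset at each integer time, when a new block starts.

The extended automaton reads the entries of the block one by one, and resets $w$ at every edge and every reading. It reads $E_0$ when $z=0$, and each later entry when $0<z<1$ and $w>0$. It takes an edge of $\mathcal A$ only if $z<1$ and the last entry read allows it. Under $E_0$ it also requires $z=0$.

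This produces exactly the compatible runs. The reading times of $E_2,\dots,E_m$ are the switching times, and $E_1$ can be read before the first edge that follows the integer time. A run ending inside a block reads only a prefix of it, and the remaining switches can be placed after its end.

*Step 2: effects.* Use the region equivalence of [AD94], with no maximal constant for $y$. It is a time-abstract bisimulation. Its classes are pairs $(r,a)$, where $a=\lfloor y\rfloor$ and $r$ ranges over a set $R$ of exponential size. Since $y$ is never tested, the available moves depend only on $r$. Along a path within one block, $a$ changes by one of the nondecreasing maps $a\mapsto a$, $a\mapsto a+1$, $a\mapsto0$ and $a\mapsto1$.

The *effect* of a block consists of two sets of triples $(r,g,r')$, where $g$ is one of these maps. The first set describes the paths that cross the whole block. The second describes the paths from the start of the block that reach $\ell_f$ within it.

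For each triple, the blocks that produce it are recognized by a finite automaton of exponential size. By the subset construction, the finite set of effects is computable. An effect can also be guessed in exponential space, by guessing a block entry by entry.

*Step 3: opacity during one time unit.* Consider an increasing bijection of $\mathbb R_+$ that fixes the integers and commutes with $t\mapsto t+1$. It preserves all comparisons of time differences with integers. Applied to the time stamps and switching times of a compatible run, it therefore gives a compatible run ending in the same class.

Suppose a private run ends at time $n+\tau$, with $0\le\tau<1$, in class $(r,a)$. Its age is $a+\eta$ with $0\le\eta<1$, and $r$ fixes the order type of $(0,\tau,\eta)$. This determines the order type of $0$, $\tau$ and the fractional part of the last entry time, which is $\tau-\eta$ modulo $1$. The bijections above thus realize every pair $(\tau,\eta)$ of that order type. Similarly, a public class yields either the duration $n$ or all durations in $(n,n+1)$.

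Write a finite date as $\Delta=d+\delta$, with $d\in\mathbb N$ and $0\le\delta<1$. A private class $(r,a)$ makes $n+\tau$

- a secret duration iff $r$ allows some $(\tau,\eta)$ such that $a<d$, or $a=d$ and $\eta\le\delta$;
- a non-secret duration iff $r$ allows some $(\tau,\eta)$ such that $a>d$, or $a=d$ and $\eta>\delta$.

For each $r$, only the least and the greatest $a$ therefore matter, and both may be capped at $d+1$. Moreover, $\tau$, $\eta$ and $\delta$ occur only in order comparisons. Hence opacity for all durations in $[n,n+1)$ depends on $\delta$ only through whether $\delta=0$.

*Step 4: the graph.* At the start of a block, define the *summary* as follows. For each $r\in R$, it records the least and the greatest value of $\min(a,d+1)$ over the reachable classes $(r,a)$, or the fact that there is none.

The maps $g$ are nondecreasing, so a summary and an effect determine the next summary. By Step 3, they also determine whether opacity holds during that time unit. Let $G_\Delta$ be the graph on summaries with an edge for each effect under which it holds. Then $\Delta\in\mathcal D$ iff $G_\Delta$ has an infinite path from the initial summary. For $\Delta=\infty$ ages are irrelevant, and we take summaries to be subsets of $R$.

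The graph $G_\Delta$ depends only on the cell of $\Delta$, and a vertex takes $O(|R|\log(d+2))$ bits. Guessing a reachable cycle proves (b), by Savitch's theorem. When $\mathcal A$ is fixed, it proves (a).

For (c), let $T=2^{|R|}$ and take a strategy that succeeds for some $\Delta\ge T$. Every private run of duration less than $T$ is secret. The first $T$ blocks therefore give a path of $T$ edges from the initial summary in $G_\infty$. This graph has at most $T$ vertices, so the path contains a cycle. ∎

**Theorem 1.** For TAs controlled by sequential strategies, the weak and full decision problems and the weak and full emptiness problems are decidable. The weak computation problem is solvable.

*Proof.* Decision is Lemma 1(b). Next, test whether $\infty\in\mathcal D$. If not, then $\mathcal D\subseteq[0,T)$, and we compute $\mathcal D$ by testing one date in each of the $2T$ cells. If so, then $\mathcal D$ is not empty. In the weak case we then have $\mathcal D=[0,\infty]$, because decreasing $\Delta$ only turns secret runs into non-secret ones. ∎

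The only case left is the computation of $\mathcal D_{full}$ when it contains $\infty$. We now show that, in this case, Lemma 1(a) is the only restriction on the set.

### B. Ring machines

A ring machine walks around a ring of $N$ positions, one position per step. It can drop pebbles, which it picks up one lap later.

**Definition 3 (Ring machine).** A *ring machine with $k$ pebbles* has a finite state set $Q$, an initial state $q_0$ and a partial function $\theta:Q\times\{0,1\}^2\to Q\times\{0,1\}$. An *execution* is an infinite sequence $(\nu_s,e_s,d_s,b_s)_{s\ge0}$ for which there are states $q_1,q_2,\dots$ with
$$\theta(q_s,e_s,b_s)=(q_{s+1},d_s),\qquad d_0=1,\qquad \nu_s=\sum_{u<s}(d_u-e_u),\qquad e_s\le\nu_s\le k .$$
Step $s$ is a *drop* if $d_s=1$, and a *return* if $e_s=1$. The bit $b_s$ is a nondeterministic choice. Returns are *paired* with drops in first-in first-out order.

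For an integer $N\ge1$, an execution is *$N$-honest* if every drop is paired with a return exactly $N$ steps later. It is *$\infty$-honest* if it has no return. The machine *accepts* $N\in\{1,2,\dots,\infty\}$ if it has an $N$-honest execution.

The next lemma adapts the classical simulation of logarithmic space by bounded counters [FMR68]. We will need that $k$ does not depend on $\alpha$ and $\beta$.

**Lemma 2.** Let $J$ be context-sensitive. There is $k\ge 1$ such that, for all integers $\alpha\ge1$ and $\beta\ge0$, some ring machine with $k$ pebbles accepts exactly $\infty$ and the integers $N\geq 1$ with $\alpha(N-1)+\beta\in J$. The construction is effective, given a linear-space machine for $J$. If $J$ is finite, the ring machine can also be chosen to reject $\infty$.

*Proof.* *Counters.* The machine maintains markers $0,\dots,k-1$ on the ring, with one pebble on each occupied position. Pebbles return in the order in which they were dropped, so the finite control can list the markers that each pebble stands for.

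By default, a returning pebble is dropped again at once. A marker is advanced by one position by withholding it for one step.

Counter $i$ is the distance from marker $0$ to marker $i$, modulo $N$. To increment it, advance marker $i$. To decrement it, advance each other marker in turn. It is zero iff markers $0$ and $i$ share a pebble. For finite $N$, each operation takes finitely many steps.

*The first lap.* The machine first drops one pebble standing for all markers, and waits for it. If $N=\infty$, it waits forever and thus accepts. While waiting, it counts up to a constant $N_0\ge\max(\alpha,\beta,4)$, and it decides each $N\le N_0$ from a table. It accepts by looping forever and rejects by blocking.

For the variant with $J$ finite, take $N_0$ above every $N$ to be accepted, and block if the first lap is longer than $N_0$.

*Large $N$.* For $N>N_0$, the number $j=\alpha(N-1)+\beta$ is less than $N^2$. Take a nondeterministic linear-space machine for $J$, with a step counter so that all its computations halt. On input $j$ it uses $O(\log N)$ bits, where the constant depends only on this machine.

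One counter holds $\lfloor\log_2(N-1)\rfloor$ bits. A fixed number of auxiliary counters suffices to copy, halve and double counters, and hence to access their bits. The ring machine obtains $N-1$ by decrementing a zero counter. It converts the binary expansion of $N-1$ into that of $j$ in one pass, keeping the carry in its finite control. It then simulates the machine for $J$. The number of counters is independent of $\alpha$ and $\beta$. ∎

### C. Making the controller measure the date

Fix $J$, take $k$ from Lemma 2, and let $K=8(k+1)$. Identify the *letters* $(\nu,e,d,b)\in\{0,\dots,k\}\times\{0,1\}^3$ with $0,\dots,K-1$.

There is one controllable action $c$. *Frame $i$* consists of the integer times $Ki,\dots,Ki+K-1$, and we put $t_i=K(i+1)$. A strategy *spells* the word $\lambda_0\lambda_1\cdots$ if $Ki+\lambda_i$ is the only time of frame $i$ at which it enables $c$, for every $i$.

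The *mode* of a word is $\mu=K\lambda_0+\lambda_1$. It is *small* if $\mu<4K$, and *large* if $4K\le\mu<6K$. For large $\mu$, let $M_\mu$ be the machine of Lemma 2 with $\alpha=2K$ and $\beta=\mu$. A word is *valid* if either

- $\mu$ is small and $\mu\in J$, or
- $\mu$ is large and $\lambda_6\lambda_7\cdots$ is an execution of $M_\mu$.

There is a deterministic finite automaton that eventually blocks exactly on the invalid words.

In a valid word, each frame $i\ge6$ has a *status* and, unless it is idle, a *target* $j_i$.

- If $\mu$ is small, frame $6$ is *claiming*, with $j_6=\mu$. All later frames are *idle*.
- If $\mu$ is large and $\lambda_i=(\nu,e,d,b)$, frame $i$ is *idle* if $\nu=0$, *claiming* if $e=1$, and *waiting* otherwise. In the last two cases, let $i'<i$ be the frame of the oldest drop that is not paired before frame $i$, and set
$$j_i=\mu+2K(i-i'-1).\tag{1}$$

Note that $j_i$ has the parity of $\mu$.

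**Lemma 3.** One can build a TA $\mathcal A_J$, with one clock and the single controllable action $c$, with the following property. For every $\Delta\in[0,\infty]$, a strategy makes $\mathcal A_J$ fully $(\le\Delta)$-ET-opaque iff it spells a valid word such that
$$\iota(\Delta)\ge j_i\ \text{ in every waiting frame},\qquad \iota(\Delta)=j_i\ \text{ in every claiming frame}.\tag{2}$$

*Proof.* Let $x$ be the clock and let $H=3K+2$. An auxiliary location $\ell_{out}$ is always entered with a reset of $x$. It has invariant $x<1$ and an unguarded edge to $\ell_f$. A run entering it at time $t$ can thus end at any time of $[t,t+1)$.

The location $\ell_{priv}$ has invariant $x\le H+1$ and three uncontrollable exits.

| Exit | Guard | Destination |
|---|---|---|
| A | $x=K$ | second half of the long probe (below), resetting $x$ |
| B | $x=H$ | $\ell_{out}$ |
| C | $x=H+1$ | $\ell_f$ |

At time $0$, a run uncontrollably chooses one of five *threads*. A thread normally resets $x$ at every integer time. Its location stores the time modulo $K$ and the frame number capped at $8$. After the last reset specified below, it lets $x$ grow until it enters $\ell_{priv}$.

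A thread *reads* a letter by taking one $c$-edge at one of the $K$ times of the frame and remembering which. If it takes none, it *stops*, that is, moves to a non-final sink. All edges other than $c$-edges are uncontrollable.

1. **Collision thread** (public). It picks a frame $i$, takes $c$ at two different times of that frame, and ends at $t_i+5$.

2. **Fresh thread.** It picks any real $t\ge7K$ with $t\bmod K\notin\{0,5\}$. It resets $x$ at time $t-H-1$ and enters $\ell_{priv}$ when $x=H+1$. Only exit C is then available, so it ends at time $t$ with age $0$.

3. **Master thread** (public). It reads the letters, and stops if the validity automaton blocks. After reading any frame $i\ge6$, it may cease reading and end at any time of $[t_i,t_i+K)$, except:
   - at $t_i+5$;
   - at $t_i$, if frame $i$ is idle, or if it is claiming and $\mu$ is odd;
   - in $(t_i,t_i+1)$, if frame $i$ is claiming and $\mu$ is even.

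4. **Short probe.** It reads $\lambda_0\lambda_1$ and stops unless $\mu$ is small. It resets $x$ at time $t_6-H=4K-2$ and enters $\ell_{priv}$ when $H-x\in C_\mu$. Since $C_\mu\subseteq[0,2K)$, exit A is unavailable. Exit B leads to $\ell_{out}$ at time $t_6$, and exit C ends the run at $t_6+1$.

5. **Long probe.** It reads $\lambda_0\lambda_1$ and stops unless $\mu$ is large. It picks $i'\ge6$, resets $x$ at time $K(i'-1)$, and enters $\ell_{priv}$ when $K-x\in C_{\mu-4K}$. This is possible because $C_{\mu-4K}\subseteq[0,K)$. Exits B and C give durations in $K(i'+2)+[2,3]$.

   Exit A, which no other thread can take, starts the second half at time $Ki'$. This half needs no memory of the first. It reads $\lambda_{i'}=(\nu,e,d,b)$ and stops if $d=0$. Otherwise it stores the *rank* $\nu-e+1$.

   In each later frame $i$, it reads $\lambda_i$. If its rank is $1$, it may enter $\ell_{out}$ at time $t_i$. If it does not do so, it subtracts the return bit of $\lambda_i$ from its rank. It stops when the rank is $0$.

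All probes end at times at least $7K$ whose residue modulo $K$ lies in $[0,3]$.

*Opacity forces a valid word.* Suppose $c$ is enabled twice in some frame. Then the collision thread gives a public duration of residue $5$. No other thread ends at that residue, so full opacity fails.

Suppose instead that $c$ is enabled at most once per frame, but that the strategy does not spell a valid word. Then the durations of the master thread are bounded. For large $i$, the time $t_i+4$ is the duration of fresh runs only. These are secret for every $\Delta$, so opacity fails again.

*Valid words.* Now suppose that the strategy spells a valid word. No run ends before $7K$ or at residue $5$. Every other time outside the intervals $[t_i,t_i+1)$, $i\ge6$, is the duration of both a fresh run and a master run. Only these intervals remain to be checked.

The probes that end in $[t_i,t_i+1)$ are those that enter $\ell_{out}$ at time $t_i$. If frame $i$ is idle, there are none. Otherwise, their ages at time $t_i$ form exactly the cell $C_{j_i}$. This is immediate for the short probe. The rank of a long probe is the position of its drop in the queue of unpaired drops. So only the probes of the frame $i'$ in (1) can enter $\ell_{out}$ at $t_i$, and their ages form the set
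$$K(i+1-i')+C_{\mu-4K}=C_{\mu+2K(i-i'-1)}=C_{j_i}.$$

Fresh runs end at every time of $(t_i,t_i+1)$, but not at $t_i$. There are four cases.

- *Idle.* No run ends at $t_i$. Fresh and master runs end throughout $(t_i,t_i+1)$. Opacity holds for every $\Delta$.

- *Waiting.* The open interval is again covered by fresh and master runs. At $t_i$, the master and the probes end. Opacity holds iff some element of $C_{j_i}$ is at most $\Delta$, that is, iff $\iota(\Delta)\ge j_i$.

- *Claiming, with $j_i=2a+1$.* The open interval is covered as before. At $t_i$ only probes end, with all ages in $(a,a+1)$. One of these ages must be at most $\Delta$, and another must exceed it. This holds iff $a<\Delta<a+1$.

- *Claiming, with $j_i=2a$.* At $t_i$, the master and the probes of age $a$ end, so the condition is $a\le\Delta$. At $t_i+\eta$ with $0<\eta<1$, only fresh runs and probes of age $a+\eta$ end, so the condition is $\Delta<a+\eta$. All these conditions hold iff $\Delta=a$.

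Together, the four cases give (2). ∎

### D. The sets of enforceable dates

**Theorem 2.** A set $\mathcal D\subseteq[0,\infty]$ equals $\mathcal D_{full}(\mathcal A)$ for some TA $\mathcal A$ controlled by sequential strategies iff

- $\mathcal D=C_J$ for a finite set $J$, or
- $\mathcal D=C_J\cup\{\infty\}$ for a context-sensitive set $J$.

One clock and one controllable action suffice. In the second case, $\mathcal A$ is computable from a nondeterministic linear-space machine for $J$.

*Proof.* Necessity follows from Lemma 1(a) and (c). For sufficiency, take $\mathcal A_J$. In the first case, build it from the machines $M_\mu$ that reject $\infty$.

Let $\Delta$ be finite, and suppose that a valid word satisfies (2). If its mode is small, then $\iota(\Delta)=\mu\in J$.

Suppose its mode is large. Then every drop is paired. Otherwise the first unpaired drop would eventually remain the oldest forever, and the targets (1) would tend to infinity, contradicting (2).

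There is a drop in frame $6$. Let its return occur $N$ frames later. By (1) and (2),
$$\iota(\Delta)=\mu+2K(N-1).$$
The same equations force every other drop to return exactly $N$ frames later. The execution is thus $N$-honest, so $M_\mu$ accepts $N$, and $\iota(\Delta)\in J$.

Conversely, let $j=\iota(\Delta)\in J$. If $j<4K$, spell a word of mode $j$. Otherwise write $j=\mu+2K(N-1)$ with $\mu$ large and $N\ge1$. Spell a word of mode $\mu$ that lists an $N$-honest execution of $M_\mu$. In (1) we then have $i-i'\le N$, with equality in claiming frames, so (2) holds.

Finally, for $\Delta=\infty$, condition (2) says that no frame is claiming. This means that the mode is large and the execution is $\infty$-honest. Hence $\infty\in\mathcal D_{full}(\mathcal A_J)$ exactly in the second case. ∎

**Example 2.** There is a one-clock TA that can be made fully $(\le\Delta)$-ET-opaque exactly when $\Delta$ is a prime number or $\infty$.

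**Corollary 1.** For TAs controlled by sequential strategies, the full finite date problem is complete for the recursively enumerable sets. This holds already with one clock and one controllable action. The full computation problem is therefore unsolvable.

*Proof.* By Lemma 1, one can search for a finite date cell by cell. For hardness, take a Turing machine, and let $J$ be the set of $j$ such that it halts on the empty input within $\log_2(j+1)$ steps. A linear-space machine for $J$ is computable from it. By Theorem 2, $\mathcal D_{full}(\mathcal A_J)$ contains all sufficiently large dates if the Turing machine halts, and equals $\{\infty\}$ otherwise. ∎

**Remark 1.** In $\mathcal A_J$, the action $c$ occurs only at integer times. The lower bound therefore holds for controllers that make one binary decision per time unit. Unlike the undecidability result of [ADLL24], it does not rely on exact real switching times.

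### E. Controllers with boundedly many switches

Let $\mathcal D^h_{full}(\mathcal A)$ be defined like $\mathcal D_{full}(\mathcal A)$, using only strategies that switch at most $h$ times.

**Theorem 3.** Given $\mathcal A$ and $h$, one can decide whether $\infty\in\mathcal D^h_{full}(\mathcal A)$, and compute an ultimately periodic set $J$ with $\mathcal D^h_{full}(\mathcal A)\setminus\{\infty\}=C_J$. If $\Sigma_c=\emptyset$, then $\mathcal D_{full}(\mathcal A)$ is a computable interval.

*Proof.* Merging equal neighbours among $E_1,\dots,E_m$ does not change the compatible runs. After merging, each block has at most $h+2$ entries, and consecutive blocks differ at most $2h$ times. The strategy thus has the form
$$B_1^{n_1}\cdots B_l^{n_l}B_{l+1}^{\omega},\qquad l\le2h .$$
There are finitely many choices of $B_1,\dots,B_{l+1}$. For each choice, having at most $h$ switches is a linear condition on the exponents $n_1,\dots,n_l\ge1$.

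Fix the blocks. A finite automaton can follow triples from their effects, in this order, and finish with a triple that reaches $\ell_f$. It emits one symbol for each block used, according to its place in the list. By guessing the last reset of $y$, it also emits one symbol for each unit of the final value of $a$.

The symbol counts of a finite automaton form an effectively semilinear set [Par66]. The following relation is therefore definable in Presburger arithmetic: under the exponents $n_1,\dots,n_l$, some compatible run ends during $[n,n+1)$ in class $(r,a)$.

By Step 3 of Lemma 1, opacity during $[n,n+1)$ is a Boolean combination of statements that this relation holds for some $a<d$, for $a=d$, or for some $a>d$. Quantify $n$ universally and the exponents existentially. This gives a Presburger formula in $d$ for $\delta=0$, another for $\delta>0$, and a sentence for $\Delta=\infty$. Presburger arithmetic is decidable, and its definable subsets of $\mathbb N$ are effectively ultimately periodic. The first claim follows.

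If $\Sigma_c=\emptyset$, then $\mathcal D_{full}=\mathcal D^0_{full}$ and the set of runs is fixed. One inclusion of Definition 2 is preserved when $\Delta$ decreases, and the other when $\Delta$ increases. So the set of dates is an interval. ∎

**Remark 2.** The uncontrolled case can also be obtained from the definability of the reachability relation of TAs in linear arithmetic [CJ99].

## V. Expiring execution-time opacity in PTAs

We return to the uncontrolled model of [ALM23]. A single one-sided parameter cannot be tested for equality. Instead, we exhibit a secret duration that a public run can match only by meeting all its parametric guards with equality.

**Theorem 4.** The weak and full $(\le\Delta)$-ET-opacity emptiness problems are undecidable for U-PTAs with three clocks and one rational parameter $p$, occurring only in guards $x\le p$. The same holds for L-PTAs, with guards $x\ge p$. Both statements remain true if $\Delta$ is fixed to any value in $[0,\infty]$.

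*Proof.* We reduce from the halting problem for deterministic two-counter machines [Min67]. The counters $c_1,c_2$ start at zero and are never decremented at zero. Let $\kappa=1$ for U-PTAs and $\kappa=-1$ for L-PTAs, and write $p=10+\kappa\varepsilon$.

*Rounds.* The clocks are $x_0,x_1,x_2$. A *round* resets each of them exactly once, in any order. A clock $x$ is *kept* if it is reset under the guard $x=10$. It is *stretched* if it is reset under the guard $10\le x\le p$ when $\kappa=1$, or $p\le x\le10$ when $\kappa=-1$. The *amount* of a stretch is $|x-10|\in[0,\varepsilon]$.

After $n$ rounds, the last reset of $x_i$ took place at time $10n+\kappa s_i$, where $s_i$ is the sum of the amounts of its stretches.

Conversely, every choice of amounts in $[0,\varepsilon]$ that keeps all $s_i\le2$ is realizable, because the resets of round $n$ then lie in $[10n-2,10n+2]$. In that case the moments at which a clock equals $3$ fall between rounds.

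*The automaton.* At time $0$, a run chooses one of the branches below. A private branch finishes by entering $\ell_{priv}$ with a reset of $x_0$, and leaving for $\ell_f$ under the guard $x_0=0$. All ages are $0$, so $\Delta$ plays no role.

1. **Simulation** (public). Each round stretches exactly one clock.
   - Incrementing $c_1$ is one round that stretches $x_1$.
   - Decrementing $c_1$ is two rounds, which stretch $x_0$ and $x_2$ respectively.
   - Testing $c_1$ is an edge between rounds, taken when $x_0=3$. It selects the zero case if $x_1=3$, and the other case if $x_1<3$ or $x_1>3$.

   Counter $c_2$ is symmetric. After the halting instruction, the branch may perform further rounds, each stretching one arbitrary clock. It may then end under the guard $x_0=x_1=x_2=3$, provided the total number of rounds is $3m$ for some $m\ge1$.

   At the end, the three $s_i$ have a common value $s$, and $3s\le3m\varepsilon$. The duration is
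   $$30m+3+\kappa s,\qquad 0\le s\le m\varepsilon.\tag{3}$$

2. **Ruler** (private). It performs $3m$ rounds for some $m\ge1$. It stretches $x_1$ in every third round and stretches nothing else. It then ends when $x_1=3$, under the additional guard $4\le x_0\le5$ if $\kappa=1$, or $1\le x_0\le2$ if $\kappa=-1$. Its durations are exactly
   $$30m+3+\kappa s,\qquad m\geq 1,\quad 1\le s\le\min(2,m\varepsilon).\tag{4}$$

3. **Range branches.** There are three of them.
   - A private branch ends at time $20$.
   - A public branch ends at time $20$, after an edge guarded by $10<x_0\le p$ (resp. $p\le x_0<10$). It has a run iff $\varepsilon>0$.
   - A private branch ends at time $21$, after an edge guarded by $11<x_0\le p$ (resp. $p\le x_0<9$). It has a run iff $\varepsilon>1$.

Finally, add a private copy of each public branch. Every public duration is then secret, so weak and full opacity coincide.

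Since $p\ge0$, all durations in (3) and (4) are at least $23$. Hence the automaton is opaque iff $0<\varepsilon\le1$ and every ruler duration is a simulation duration. We show that this holds for some rational $\varepsilon$ iff the machine halts.

($\Rightarrow$) Suppose it holds for $\varepsilon$. Let $m=\lceil1/\varepsilon\rceil$, so that $1\le m\varepsilon\le2$. By (4), $30m+3+\kappa m\varepsilon$ is a ruler duration. By (3), some simulation run with $3m'$ rounds satisfies
$$30m'+\kappa s=30m+\kappa m\varepsilon,\qquad0\le s\le m'\varepsilon .$$
If $\kappa=1$, this gives $30m'\le30m+2$. If $\kappa=-1$, it gives $m'(30-\varepsilon)\le m(30-\varepsilon)$. In both cases $m'\le m$, and so $s\le2$.

It follows that $30|m'-m|\le2$. Hence $m'=m$ and $s=m\varepsilon$. The $3m$ stretches of the run have total amount $3m\varepsilon$, so each has amount exactly $\varepsilon$.

By induction on the instructions, $s_i-s_0=\varepsilon c_i$ for $i=1,2$. When $x_0=3$, we therefore have $x_i=3-\kappa\varepsilon c_i$, so every test is answered correctly. The run reaches the halting instruction, so the machine halts.

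($\Leftarrow$) Suppose the halting computation takes $n_0$ rounds, and choose a rational $0<\varepsilon\le1/(n_0+1)$. Take any ruler duration (4). Then $m\ge1/\varepsilon>n_0$.

Simulate the computation with all amounts equal to $s/m\in(0,\varepsilon]$. As above, the tests are answered correctly. Then add rounds until each clock has been stretched exactly $m$ times. Throughout, every $s_i$ is at most $s\le2$, so this run is realizable. It is public and has the required duration. ∎

Without parameters, both emptiness problems are decidable [ALM23, Corollary 1 and Theorem 4]. The number of parameters in Theorem 4 is therefore optimal. The case $\Delta=\infty$ gives the same undecidability for the non-expiring problems of [ALMS22, ALL+23].

## VI. Conclusion and perspectives

**Conclusion.** Under sequential control, an unknown expiration date acts as a timing parameter. Weak opacity bounds it from one side only, and the set of dates stays computable. Full opacity bounds it from both sides, which is enough to simulate any linear-space computation on its binary expansion. Without control, a single one-sided rational parameter already makes both versions undecidable.

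**Summary.** In the table, √ means decidable or solvable, and × means undecidable or unsolvable.

| Setting | Decision | Emptiness | Finite date | Computation |
|---|---|---|---|---|
| Controlled TAs, weak | √ Thm. 1 | √ Thm. 1 | √ Thm. 1 | √ Thm. 1 |
| Controlled TAs, full | √ Thm. 1 | √ Thm. 1 | × Cor. 1 | × Cor. 1 |
| At most $h$ switches or no control, full | √ Thm. 3 | √ Thm. 3 | √ Thm. 3 | √ Thm. 3 |
| U- or L-PTAs, one rational parameter, weak or full | √ for a given valuation [ALM23] | × Thm. 4 | × Thm. 4 | × Thm. 4 |

**Perspectives.** We do not know whether Theorem 4 holds with two clocks. Its proof uses rational values close to a constant, and says nothing about integer-valued parameters. On the control side, a natural class between Theorem 3 and Corollary 1 consists of the periodic strategies with a bounded number of switches per period.
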